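# Skip-bigrams reconstruct n-grams in k-word languages up to finitely many candidates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A skip-bigram records how often two words occur at a given distance. Hidaka showed that three skip-bigrams leave at most two candidates for the trigram probabilities of a two-word language, and conjectured an extension to more words and longer contexts. We prove such an extension for all $k,n\ge2$, with the optimal number of skip-bigrams. The first $M=1+k+\dots+k^{n-2}$ of them determine almost every $n$-gram system on $k$ words up to finitely many candidates, and no $M-1$ of them do. We also show that the conjectured bound $k$ on the number of candidates is false. For $k=2$ and $n\ge5$ it fails on an open set of systems.

## 1 Information in skip-gram statistics

Word vectors are commonly learned from co-occurrences of pairs of words, although the next word of a text depends jointly on several earlier ones. To explain why pairs can be enough, Hidaka [1] asked whether the $n$-gram probabilities of a Markov language can be recovered from the laws of the pairs $(X_t,X_{t+m})$. For $k=2$ words and $n=3$, he reduced the problem with lags $m=1,2,3$ to a quadratic equation. He expected a similar result for larger $k$ and $n$, with the number of reconstructions bounded by $k$.

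Other studies treat different or more restricted models. In mixture transition and additive chains, the transition probability is a sum of one-word terms, and these terms satisfy linear equations in the pair correlations [2, 3]. Non-consecutive correlations have been used to estimate hidden Markov models [4]. The number $1+k+\dots+k^{r-1}$ occurs in O'Brien's bound [5] on how many pairwise independent uniform variables can be functions of $r$ independent uniform ones.

This study treats unrestricted $n$-gram systems and finds the exact number of lags needed for finite reconstruction (Theorem 1). As is usual for generic identifiability (see, for example, [6]), it is enough to find one point where a determinant is nonzero. We construct such a point using signed probabilities, which make the determinant block triangular along an Euler trail of the de Bruijn graph. The trail comes from Martin's greedy rule [7] and the last-exit argument of van Aardenne-Ehrenfest and de Bruijn [8]. We then turn to the number of solutions (Theorem 2).

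## 2 Skip bigrams

Let $\mathbb W=\{0,\dots,k-1\}$ be the set of words, and put $r=n-1$. The symbols $\alpha,\beta,\gamma$ always denote nonzero words, and $[\cdot]$ is an indicator. A **state** is a string $v\in\mathbb W^r$. Appending the word $b$ moves it to $v\triangleright b:=(v_2,\dots,v_r,b)$.

An **$n$-gram system** is a stationary Markov process $(X_t)$ of order at most $r$ on $\mathbb W$. It is determined by the law $p$ of $n$ consecutive words. Call a real vector $p\in\mathbb R^{\mathbb W^n}$ a **flow** if
$$\sum_a p(av)=\sum_b p(vb)=:\pi(v)\qquad\text{for every state }v .$$
The flows of total mass 1 form an affine space $\mathcal P$ of dimension
$$d=(k-1)k^r .$$
The $n$-gram systems are its nonnegative points. The strictly positive points form an open set $\mathcal P_+$. They correspond one-to-one to the positive conditional probability tensors $q(b|v)=p(vb)/\pi(v)$. "Almost every" refers to Lebesgue measure on $\mathcal P_+$.

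Following [1], the skip-bigram at lag $m$ is called the **$m$-shiftgram**:
$$S_m(a,b)=P(X_0=a,\ X_m=b).$$
Both margins of $S_m$ equal the unigram law $\mu$. Hence $S_m$ is determined by the numbers $\mu(\beta)$ and $S_m(\alpha,\beta)$.

### 2.1 Matrix form and signed systems

Let $T$ be the matrix on states with $T(v,v\triangleright b)=q(b|v)$ and all other entries zero. A **signed system** is a pair $(\pi,q)$ of real arrays such that
$$T\mathbf 1=\mathbf 1,\qquad \pi T=\pi,\qquad \pi\mathbf 1=1. \tag{1}$$
It has the flow $p(vb)=\pi(v)q(b|v)$. Let $D_a$ be the diagonal matrix with entries $[v_r=a]$. We extend the statistics to signed systems by
$$\mu(\beta)=\pi D_\beta\mathbf 1,\qquad \ell^\alpha_j=\pi D_\alpha T^j,\qquad S_m(\alpha,\beta)=\ell^\alpha_mD_\beta\mathbf 1. \tag{2}$$
Induction on $j$, using $\pi T=\pi$, gives
$$\ell^\alpha_j(v)=\pi(v)[v_{r-j}=\alpha]\quad(0\le j<r),\qquad \ell^\alpha_r(v)=p(\alpha v). \tag{3}$$
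So the short lags are linear in $p$:
$$\mu(\beta)=\sum_v p(v\beta),\qquad S_{r+1-i}(\alpha,\beta)=\sum_v p(v\beta)[v_i=\alpha]\quad(1\le i\le r). \tag{4}$$

A **variation** at a signed system is a solution $(\delta\pi,\delta q)$ of the linearization of (1). It induces a flow of mass zero,
$$\delta p(vb)=\delta\pi(v)q(b|v)+\pi(v)\delta q(b|v),\qquad \delta\pi(v)=\sum_b\delta p(vb). \tag{5}$$
Let $\mathcal P^\times\subset\mathcal P$ be the set where every $\pi(v)$ is nonzero. Each of its points defines one signed system. At such a point, (5) is a bijection between variations and flows of mass zero.

## 3 Inverse problem

### 3.1 Finite correspondence between n-grams and shiftgrams

Any $L$ shiftgrams are described by $(k-1)+L(k-1)^2$ numbers. This count equals $d$ exactly when $L$ is
$$M=\frac{k^r-1}{k-1}=1+k+\dots+k^{n-2}.$$
A count of this kind appears in [1] for trigrams, where $M=k+1$. Define
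$$\Phi=\big(\mu(\beta),\ S_m(\alpha,\beta)\big)_{\alpha,\beta\neq0,\ 1\le m\le M}\in\mathbb R^d .$$

**Theorem 1** Let $k,n\ge2$. The $d$ coordinates of $\Phi$ are algebraically independent functions on $\mathcal P_+$. Almost every $p\in\mathcal P_+$ has the following two properties.

1. Only finitely many $n$-gram systems, positive or not, have the same $S_1,\dots,S_M$ as $p$.
2. For any $L$ lags with $1\le L<M$, the systems sharing these shiftgrams with $p$ form, near $p$, a manifold of dimension at least $(k-1)^2(M-L)$. Equality holds for the lags $1,\dots,L$.

The exceptions to property 1 lie in the zero set of a nonzero polynomial.

The map $\Phi$ is rational on $\mathcal P$ and has no pole in $\mathcal P^\times$. Let $J$ be its Jacobian determinant. The theorem rests on the following lemma.

**Lemma 1** For all $k,n\ge2$, the rational function $J$ is not identically zero.

**Proof of Theorem 1** By Lemma 1, $J\ne0$ almost everywhere on $\mathcal P_+$. Thus $\Phi(\mathcal P_+)$ has interior points, which gives algebraic independence.

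We use three standard facts on semialgebraic sets [9, Chapter 2]. Semialgebraic maps do not increase dimension. A semialgebraic set has the same dimension as its Zariski closure. A discrete semialgebraic set is finite.

The map $\Phi$ is rational on each open face of the polytope of all $n$-gram systems, so it is semialgebraic on that polytope. Let $E$ be the union of the boundary of the polytope and the zero set of $J$ in $\mathcal P_+$. Since $\dim E<d$, some nonzero polynomial $G$ vanishes on $\Phi(E)$. By algebraic independence, $G\circ\Phi$ is a nonzero rational function. If $G(\Phi(p))\neq0$, the fiber through $p$ avoids $E$. It is then discrete by the inverse function theorem, and hence finite.

For any $L$ lags, the map to the corresponding statistics has locally constant rank outside a proper algebraic subset. This rank is at most $d-(k-1)^2(M-L)$. For the lags $1,\dots,L$ it equals this number wherever $J\ne0$. There are countably many sets of lags, so the constant rank theorem gives property 2. □

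We prove Lemma 1 in Sections 3.2–3.5. For $n=2$ we have $S_1=p$ and there is nothing to prove, so assume $r\ge2$.

### 3.2 Trails and ladders

Call a signed system **regular** if zero is its only variation with $\delta\Phi=0$. This is an open condition on signed systems. At a point of $\mathcal P^\times$ it is equivalent to $J\neq0$. It therefore suffices to find one regular point of $\mathcal P^\times$.

The de Bruijn graph has vertex set $\mathbb W^{r-1}$, and each state is an edge from its prefix to its suffix. We use the following classical fact [8].

**Lemma 2** Let a finite directed multigraph have equal in- and out-degrees, except for one extra outgoing edge at a vertex $o$ and one extra incoming edge at a vertex $t\neq o$. Order the outgoing edges at each vertex. Suppose that following last edges leads from every vertex to $t$. Then the walk from $o$ that always takes the first unused edge uses every edge.

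**Proof** The walk can stop only at $t$, and it has then used all edges into $t$. If it uses the last edge of a vertex $u\ne t$, it uses all edges out of $u$, and hence all edges into $u$. Apply induction on the number of last edges between $u$ and $t$. □

A **ladder** is a family of distinct states $h_{\alpha,j}$, for $\alpha\ne0$ and $r\le j\le N$, such that $h_{\alpha,j+1}$ is obtained from $h_{\alpha,j}$ by appending a word. We call $j$ the **level**. A signed system is **triangular** on the ladder if the following hold.

- **(T1)** $\pi$ vanishes on the ladder.
- **(T2)** $p(\alpha h_{\gamma,r})\ne0$ if and only if $\alpha=\gamma$.
- **(T3)** For $j>r$ we have $T(h_{\gamma,j-1},h_{\gamma,j})\neq0$, and every other state $v$ with $T(v,h_{\gamma,j})\ne0$ is a ladder state of level at least $j$.

**Lemma 3** Let a signed system be triangular on a ladder. Let $\delta q$ have zero row sums and be supported on ladder states of level at least $j$, where $r\le j\le N$. Then $(0,\delta q)$ is a variation. It satisfies $\delta\mu=0$, $\delta S_m=0$ for $m\le j$, and
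$$\delta S_{j+1}(\alpha,\beta)=\kappa_{\alpha,j}\,\delta q(\beta|h_{\alpha,j})$$
with constants $\kappa_{\alpha,j}\ne0$.

**Proof** By (T1) we have $\pi\,\delta T=0$, so $(0,\delta q)$ is a variation and $\delta\mu=0$.

We claim that $\ell_i^\alpha(h_{\gamma,l})=0$ for $i<l$, and that $\ell^\alpha_l(h_{\gamma,l})\ne0$ exactly when $\alpha=\gamma$. For $i<r$ and for $i=l=r$, this follows from (3), (T1) and (T2). For $l>r$ and $1\le i\le l$, condition (T3) and induction on $i$ give
$$\ell^\alpha_i(h_{\gamma,l})=\ell^\alpha_{i-1}(h_{\gamma,l-1})\,T(h_{\gamma,l-1},h_{\gamma,l}).$$
This proves the claim.

Differentiating (2) gives
$$\delta S_m(\alpha,\beta)=\sum_{i=0}^{m-1}\ell^\alpha_i\,\delta T\,T^{m-1-i}D_\beta\mathbf 1 .$$
By the claim, the terms with $i<j$ vanish. For $m=j+1$ the remaining term is the stated one, with $\kappa_{\alpha,j}=\ell^\alpha_j(h_{\alpha,j})$. □

For $0\le\varepsilon<1$, the **standard rows** on a ladder are defined as follows. A state $h$ below the top level moves to the next state of its path with weight $\varepsilon$, and to $h\triangleright0$ with weight $1-\varepsilon$. The weights are added if these two states coincide. A top-level state $h$ moves to $h\triangleright0$ with weight 1.

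### 3.3 Case with $k\ge3$

Let $\sigma$ fix the word $0$ and permute the nonzero words in a single cycle. The **core** consists of $0^r$ and the states
$$c_{\alpha,i}=(\sigma^{1-i}\alpha,\dots,\sigma^{-1}\alpha,\alpha,0,\dots,0),\qquad 1\le i\le r,$$
where $\alpha$ is in position $i$. There are $(k-1)(M-r)$ other states.

**Step 1: the ladder.** Put $o=0^{r-1}$ and $t_\alpha=(\sigma^{2-r}\alpha,\dots,\alpha)\in\mathbb W^{r-1}$. As edges of the de Bruijn graph, the core consists of a loop at $o$, a cycle through the vertices $t_\alpha$, and a path $c_{\alpha,r-1},\dots,c_{\alpha,1}$ from each $t_\alpha$ to $o$.

Delete the core and take the quotient by the group generated by $\sigma$. This group acts freely on the remaining edges and on all vertices except $o$. In the quotient, $o$ has one outgoing edge and no incoming edge. The class $t$ of the $t_\alpha$ has one extra incoming edge. All other vertices are balanced.

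At each vertex, put the edge appending $0$ first, if it is present. At a vertex $u$ other than $o$ and the $t_\alpha$, put last the edge appending $\sigma a$, where $a$ is the last nonzero word of $u$. This edge is present, since core edges ending in a nonzero word start at some $t_\alpha$. These choices are $\sigma$-invariant, and following last edges leads to $t$.

Lemma 2 gives a trail through all $M-r$ edges of the quotient. It never returns to $o$, so it lifts to $k-1$ trails that partition the non-core states. They form a ladder with $h_{\alpha,r}=0^{r-1}\alpha$ and top level $M-1$. The 0-edge is taken at the first visit to a vertex of the quotient. Consequently,
$$h_{\alpha,j}\triangleright0\ \text{ is a core state, or equals }h_{\alpha,j+1},\text{ or has level at most }j. \tag{6}$$

**Step 2: the signed system.** Choose distinct positive numbers $w_0,\dots,w_{k-1}$ with sum 1, and put $y_\alpha=w_\alpha-w_{\sigma\alpha}$. Then $\sum_\alpha y_\alpha=0$. Each $y_\alpha$ is nonzero because $k\ge3$.

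On the ladder, take $\pi=0$ and the standard rows. On the core, take the following values, with unlisted transition weights equal to zero.

| state $v$ | $\pi(v)$ | transition weights |
|---|---|---|
| $c_{\alpha,r}$ | $w_\alpha$ | $q(\sigma\alpha\mid v)=w_{\sigma\alpha}/w_\alpha$, $\ q(0\mid v)=y_\alpha/w_\alpha$ |
| $c_{\alpha,i}$, $1<i<r$ | $y_\alpha$ | $q(0\mid v)=1$ |
| $c_{\alpha,1}$ | $y_\alpha$ | $q(\alpha\mid v)=1$ |
| $0^r$ | $w_0$ | $q(0\mid v)=1$, $\ q(\beta\mid v)=-y_\beta/w_0$ |

The equations (1) hold. In particular, $h_{\alpha,r}$ receives mass $y_\alpha$ from $c_{\alpha,1}$ and $-y_\alpha$ from $0^r$, and these cancel.

We have $p(\alpha h_{\gamma,r})=y_\alpha[\alpha=\gamma]$, which is (T2). Core rows lead only to the core or to level $r$. Together with (6), this gives (T3) for $\varepsilon>0$.

**Step 3: regularity.** Consider a variation with $\delta\Phi=0$. Its flow $\delta p$ has mass zero and is annihilated by the linear forms (4). By (5) it also satisfies
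$$\delta p(vb)=q(b|v)\sum_c\delta p(vc)\qquad\text{for every non-core }v. \tag{7}$$
These are homogeneous linear equations in $\delta p$, with coefficients continuous in $\varepsilon$. We show that at $\varepsilon=0$ they have only the zero solution. The same then holds for small $\varepsilon>0$.

At $\varepsilon=0$, equation (7) gives $\delta p(v\beta)=0$ for non-core $v$. The core states with $v_i=\alpha$ are $c_{\alpha,i}$ and certain $c_{\gamma,i'}$ with $i'>i$. Taking $i=r,r-1,\dots,1$ in (4) therefore gives $\delta p(c_{\alpha,i}\beta)=0$. Then $\delta\mu=0$ gives $\delta p(0^r\beta)=0$.

So $\delta p$ is supported on strings ending in $0$. Repeated use of the flow equations shows that it is supported on $0^n$. Its mass is zero, so $\delta p=0$.

Fix a sufficiently small $\varepsilon>0$. From $\delta p=0$ we get $\delta\pi=0$. We also get $\delta q=0$ on the core, where $\pi\ne0$. Lemma 3, applied for $j=r,\dots,M-1$ in turn, gives $\delta q=0$ on the ladder. The system is therefore regular.

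**Step 4: moving into $\mathcal P^\times$.** Keep the ladder rows and replace the core rows by uniform distributions. In the resulting stochastic chain, $0^r$ is reachable from every state, and every ladder state is reachable from $0^r$. Its stationary flow $\tilde p$ thus gives positive weight to each ladder state.

For small $s>0$, the flow $p_s=(1-s)p+s\tilde p$ lies in $\mathcal P^\times$. Its ladder rows equal those of $q$, and its core rows tend to those of $q$ as $s\to0$. By openness, $p_s$ is regular for small $s>0$. This proves Lemma 1 for $k\ge3$. □

### 3.4 Case with $k=2$ and $n\ge4$

With only one nonzero word, the weights $y_\alpha$ above would vanish, so we need another core. We write $\mu$ and $S_m$ for $\mu(1)$ and $S_m(1,1)$ and drop the index $\alpha$. We prove a slightly stronger statement, which is needed in Section 3.6.

**Lemma 4** Let $k=2$ and $r\ge3$. For each $\mu_0\in(0,1)$ other than $1/r$ and $1/(r-1)$, the function $J$ does not vanish identically on the hyperplane $\{\mu=\mu_0\}$ of $\mathcal P$.

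**Proof** Let $e_i$ be the state whose only 1 is in position $i$. Put $f=10^{r-2}1$ and $z=0^r$. The core is $\{e_1,\dots,e_r,f\}$. The state $z$ will belong to neither the core nor the ladder.

**Step 1: the ladder.** As edges, the core is a cycle together with the edge $f$ from $t=10^{r-2}$ to $o=0^{r-2}1$. Delete the core, the loop $z$, and the now isolated vertex $0^{r-1}$.

Call the vertices $1^i0^{r-1-i}$, for $2\le i\le r-1$, **special**. At special vertices put the 0-edge last. At all other vertices except $t$, put the 1-edge last. All these edges are present. Following them leads to a special vertex and then to $t$. So Lemma 2 arranges the $2^r-r-2$ remaining states into a ladder $h_r,\dots,h_{M-2}$, with $h_r=0^{r-2}11$.

Use the standard rows, with one change: a ladder state whose suffix is a special vertex moves to the next ladder state with weight 1. For every other ladder state, (6) holds as before.

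At $\varepsilon=0$ these rows are deterministic, and we claim that they have no cycle within the ladder. Appending only zeros leads to the core, so a cycle must append a 1. This happens only at special vertices. Suppose it happens at a special vertex other than $1^{r-1}$. Then the new 1 follows a 0, so the walk meets no further special vertex before it reaches the core. If it happens only at $1^{r-1}$, the cycle must be the loop at the state $1^r$. But $1^r$ moves to the next ladder state, which is different. The claim follows.

**Step 2: the signed system.** Put $w=1-(r-1)\mu_0$ and $w'=r\mu_0-1$. Both are nonzero, and
$$w+w'=\mu_0,\qquad rw+(r-1)w'=1.$$
Set
$$\pi(e_1)=\pi(e_r)=w,\qquad \pi(f)=w',\qquad \pi(e_i)=\mu_0\quad(1<i<r),$$
and $\pi=0$ elsewhere. Set
$$q(1|e_2)=w'/\mu_0,\qquad q(1|e_r)=\varepsilon w',\qquad q(1|f)=-\varepsilon w,\qquad q(1|e_i)=0\quad(2<i<r).$$
The two remaining parameters are $\eta=q(0|e_1)$ and $\lambda=q(0|z)$. Take $\eta=0$ and any real $\lambda\ne1$.

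This is a signed system with $\mu=\mu_0$. For $\varepsilon>0$ it is triangular on the ladder: (T2) holds because $p(1h_r)=-\varepsilon ww'\neq0$, and (T3) follows from Step 1.

At $\varepsilon=0$ the matrix $T$ is block triangular. Its ladder block is nilpotent, and its core block $T_C$ satisfies
$$\det(I-xT_C)=1-(wx^r+w'x^{r-1})/\mu_0 .$$
This polynomial has a simple root at $x=1$. For every $\varepsilon$, no other state leads to $z$, so $z$ contributes only the eigenvalue $\lambda$. Hence 1 is an algebraically simple eigenvalue of $T$ for all small $\varepsilon$ and all $\lambda\ne1$. Near each of these systems, $\pi$ and $\Phi$ are analytic functions of $q$.

**Step 3: the short lags.** Take $\lambda=0$ and small $\varepsilon>0$. We show that the Jacobian of $(\mu,S_1,\dots,S_r)$ with respect to the $r+1$ core rows is nonsingular. As in Section 3.3, it suffices to show that at $\varepsilon=0$ a mass-zero flow $\delta p$ vanishes if it satisfies (7) and is annihilated by (4).

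Write $x(v)=\delta p(v1)$ and $y=x(e_r)+x(f)$. The ladder rows have no cycle, so all flow on the ladder comes from the core. Flow entering at $e_i\triangleright1$, with $2<i<r$, starts from a state with two non-adjacent ones, and it appends only zeros until it returns to the core. The only other entry is the flow $y$ into $h_r$. Thus each ladder state $v$ has $x(v)\in\{0,y\}$.

The equation $\delta S_1=0$ now says that a positive multiple of $y$ is zero. So $y=0$, and $x$ vanishes on the ladder. The other equations from (4) become
$$x(e_i)=0\quad(1<i<r),\qquad x(e_1)+x(f)=0,\qquad x(z)+x(e_1)=0 .$$
No flow enters the ladder, so $\delta\pi$ vanishes there. Next,
$$\delta\pi(f)=x(e_2)=0,\qquad \delta\pi(e_r)=x(z)+x(e_1)=0.$$
The flow equations then give $\delta\pi(e_{r-1})=\dots=\delta\pi(e_1)=0$. The mass is zero, so $\delta\pi(z)=0$, and (7) gives $x(z)=0$. Hence $x(e_1)=x(f)=x(e_r)=0$, and $\delta p=0$.

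Fix $\varepsilon>0$ small enough for Steps 2 and 3.

**Step 4: the last lag.** On $\{\eta=0\}$, the map $\Phi$ does not depend on $\lambda$. Let $U\subset\mathbb R^d$ be spanned by the partial derivatives of $\Phi$, at our system, in the $d-2$ parameters other than $\eta$ and $\lambda$. This space does not depend on $\lambda$. Let $\xi(\lambda)=\partial_\eta\Phi$ at our system.

By Lemma 3, the ladder derivatives vanish in the coordinates $\mu,S_1,\dots,S_r$. They form a nonsingular triangular matrix in the coordinates $S_{r+1},\dots,S_{M-1}$. With Step 3, this shows that $\dim U=d-2$ and that dropping the coordinate $S_M$ is injective on $U$. The linear forms vanishing on $U$ therefore have a basis $\varphi_1,\varphi_2$ such that

- $\varphi_1$ involves only $\mu,S_1,\dots,S_r$, and $\varphi_1(\xi(0))\ne0$;
- $\varphi_2$ is $S_M$ plus a combination of the earlier coordinates.

We now compute the growth of $\xi(\lambda)$. Let $\mathbf 1_v$ be the unit row vector at $v$. Since $\pi\,\partial_\eta T=w(\mathbf 1_z-\mathbf 1_{e_r})$, the linearization of (1) has the solution
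$$\partial_\eta\pi=\frac{w}{1-\lambda}(\mathbf 1_z-\pi).$$
Put $R_s=T^sD_1\mathbf 1$. Then $\partial_\eta\mu=-w\mu_0/(1-\lambda)$, and
$$\partial_\eta S_m=-\frac{wS_m}{1-\lambda}+\sum_{j=0}^{m-1}\ell_j(e_1)\big(R_{m-1-j}(z)-R_{m-1-j}(e_r)\big). \tag{8}$$
Here $S_m$, $\ell_j(e_1)$ and $R_s(e_r)$ do not depend on $\lambda$. By (3), $\ell_j(e_1)=0$ for $j<r-1$, and $\ell_{r-1}(e_1)=w$. Moreover,
$$R_0(z)=0,\qquad R_0(e_r)=1,\qquad R_s(z)=\lambda R_{s-1}(z)+(1-\lambda)R_{s-1}(e_r).$$
So for $s\ge1$, $R_s(z)$ is a polynomial with leading term $-\lambda^s$. As $\lambda\to\infty$, expression (8) is bounded for $m\le r$ and is asymptotic to $-w\lambda^{m-r}$ for $m>r$.

Put $F_i(\lambda)=\varphi_i(\xi(\lambda))$. Then $F_1$ is a nonzero rational function that is bounded at infinity, while $F_2\sim-w\lambda^{M-r}$ is unbounded. Their ratio is not constant. We may thus fix $\lambda\ne1$ with $F_1F_2'-F_1'F_2\ne0$. For this $\lambda$, the space $U$ and the vectors $\xi(\lambda),\xi'(\lambda)$ span $\mathbb R^d$.

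The column $\partial_\lambda\Phi$ of the Jacobian vanishes on $\{\eta=0\}$. After division by $\eta$ it is analytic, with value $\xi'(\lambda)$ at our system. Hence the Jacobian determinant in $q$ is $\eta$ times an analytic function that is nonzero at our system. Every sufficiently close signed system with $\eta\ne0$ is regular.

**Step 5: moving into $\mathcal P^\times$.** Keep the ladder rows, make the core rows uniform, and set $q(1|z)=1$. This is an irreducible stochastic chain. To its stationary flow, add a multiple of the loop $0^n$ so that the row of $z$ has $q(0|z)=\lambda$. Then add multiples of the two cycles in the core so that the mass is 1 and $\mu=\mu_0$. This is possible because those cycles have lengths $r$ and $r-1$, and each appends one 1.

The resulting flow $\tilde p$ has nonzero weight at every non-core state, and its non-core rows are those of $q$. It also has $\tilde p(10^r)\ne0$. For small $s>0$, the flow $(1-s)p+s\tilde p$ lies in $\mathcal P^\times\cap\{\mu=\mu_0\}$ and has $\eta\neq0$. Its signed system tends to $(\pi,q)$ as $s\to0$. It is therefore regular for small $s>0$. □

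### 3.5 Case with $k=2$ and $n=3$

This is the case treated in [1], and we recall the argument. Fixing $S_1$ and $S_2$ fixes $\pi$ and leaves the line of flows
$$p(abc)+x(-1)^{a+b+c},\qquad x\in\mathbb R. \tag{9}$$
On this line,
$$S_3(1,1)=\sum_{a,b}\frac{p(1ab)\,p(ab1)}{\pi(ab)}$$
is a quadratic in $x$ with leading coefficient $\sum_{a,b}1/\pi(ab)>0$. Hence $J\not\equiv0$. This completes the proof of Lemma 1, and so of Theorem 1. □

### 3.6 Number of solutions

We read the bound suggested in [1] as saying that at most $k$ systems fit the given shiftgrams. The next theorem shows that, for $n\ge3$, this holds for every positive system only when $(k,n)=(2,3)$.

**Theorem 2**

1. If $k\ge3$ and $n\ge3$, there is a continuum of positive $n$-gram systems with the same shiftgrams at all lags.
2. If $k=2$ and $n\ge4$, almost every system shares all its shiftgrams with a different system. There are also four distinct positive systems with the same shiftgrams at all lags.
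3. If $k=2$ and $n\ge5$, there is a nonempty open subset of $\mathcal P_+$ on which $S_1,\dots,S_M$ leave at least four positive candidates.
4. If $k=2$ and $n=3$, then $S_1,\dots,S_4$ determine almost every system uniquely.

**Proof** (1) We adapt the familiar product construction of pairwise independent variables. Put $\phi(a)=[a=0]-1/k$ and $\psi(a)=[a=1]-[a=2]$. For $|\theta|<1/k$, consider the positive trigram system
$$q(c|ab)=1/k+\theta\,\phi(a)\phi(b)\psi(c).$$
It is also an $n$-gram system. Since $\sum_a\phi(a)=0$, the uniform law on pairs is stationary, so $S_1$ is uniform. Since $\psi(0)=0$, the variable $\phi(X_{m-1})$ has mean zero given all earlier words. Hence $X_m$ is uniform given all words up to time $m-2$. So every $S_m$ is uniform, whatever the value of $\theta$.

(2) Time reversal maps $n$-gram systems to $n$-gram systems and transposes each $S_m$. A $2\times2$ matrix with equal margins is symmetric, so time reversal preserves all shiftgrams. On the hyperplane $H=\{\mu(1)=1/2\}$ we also have $S_m(0,0)=S_m(1,1)$. There, exchanging the two words preserves all shiftgrams as well.

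These two operations generate a group of order four acting affinely on $H$. The periodic sequence $(001011)^\infty$ contains $0010$ but not $0100$. The periodic sequence $(00011011)^\infty$ contains $000$ but not $111$. Both define points of $H$, so each non-identity element fixes only a proper affine subspace of $H$. Thus almost every point of $\mathcal P_+$ differs from its reversal, and almost every point of $H\cap\mathcal P_+$ has an orbit of size four.

(3) For $r\ge4$, Lemma 4 applies with $\mu_0=1/2$. So we can choose an orbit of size four in $H\cap\mathcal P_+$ on which $J\ne0$. The map $\Phi$ takes one value on this orbit. By the inverse function theorem, it maps four disjoint open subsets of $\mathcal P_+$ onto one neighborhood of that value.

(4) On the line (9), $S_4(1,1)$ is a polynomial of degree at most three in $x$. The coefficient of $x^3$ is
$$B=\sum_{a,b,c}\frac{(-1)^b}{\pi(ab)\pi(bc)}=\Big(\frac1{\pi(00)}+\frac1{\pi(01)}\Big)^2-\Big(\frac1{\pi(11)}+\frac1{\pi(01)}\Big)^2 .$$
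This is nonzero when $\mu(1)\ne1/2$. Two distinct points with the same $S_3$ have the form $x_*\pm u$, where $x_*$ is the vertex of the quadratic. Their values of $S_4(1,1)$ differ by $2u(Bu^2+B')$, with $B'$ constant on the line. So each line with $B\ne0$ contains at most two ambiguous systems. □

## 4 Summary and Conjecture

Theorem 1 gives the exact number of skip-bigrams needed to reconstruct almost every $n$-gram system up to finitely many candidates. This number is $k+1$ for trigrams and $1+k+\dots+k^{n-2}$ in general. Pair statistics thus retain every continuous degree of freedom of a generic $n$-gram system, but the number of lags must grow exponentially with $n$. Theorem 2 shows that "almost every" cannot in general be dropped. It also shows that the number of candidates can exceed $k$ on a set of positive measure.

We have not determined the exact number of candidates, and we have proved uniqueness from additional lags only for $(k,n)=(2,3)$. We conjecture that $S_1,\dots,S_{M+1}$ determine almost every system uniquely when $k\ge3$, and uniquely up to time reversal when $k=2$.
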